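# Exact and Numerically Stable Single-Level Reformulation for Sequentially Cleared Conic Energy Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator who commits units ahead of several sequentially cleared markets faces a Mixed-Integer Multi-Level problem with Sequential Followers (MIMLSF). Current methods merge the markets using rapidly decreasing weights. For second-order cone markets, such as gas network models, the result is only an approximation, and it deteriorates as markets are added. We show that both defects can be removed. Given variable bounds, and provided that the quantities and prices passed between markets are unique, we construct an exact polynomial-size mixed-integer second-order cone formulation for any number $n$ of markets. Its only integer variables are the leader's. We then prove error bounds whose exponents do not depend on $n$. A solver tolerance $\varepsilon$ causes an error $O(\sqrt\varepsilon)$ in all dispatches and prices, under a regularity condition that every linear or convex quadratic market satisfies. Under strict complementarity and uniqueness at the interfaces, the error is $O(\varepsilon)$. In contrast, on a chain satisfying all these conditions, every normalized choice of weights admits an error of at least $\varepsilon^{1/(n+1)}/2$ and can exclude the optimal commitment. Quadratic heat rates and products of prices and quantities are also represented exactly.

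## 1. Introduction

Generating units are committed before the electricity, gas and carbon markets clear. These markets then clear one after another, each taking earlier results as data. To avoid unprofitable commitments, an operator must optimize over a chain of convex programs and over their prices. This calls for one mixed-integer convex program that represents the chain correctly and stays accurate when a solver meets its constraints only to a tolerance.

For a binary leader and one conic follower, strong duality gives an exact formulation (Byeon and Van Hentenryck, 2022). Two sequential followers arise in gas-aware unit commitment (Byeon and Van Hentenryck, 2020) and in heat and electricity markets (Mitridati and Van Hentenryck, 2019). Xia et al. (2025) introduced the MIMLSF problem with $n$ followers and merged the followers using the weights $\gamma,\gamma(1-\gamma),\dots,(1-\gamma)^{n-1}$. They identified the vanishing weights as an obstacle to scalability. In their four-level case study, accuracy first improves and then worsens as $\gamma\to1$.

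The difficulty is that the duality gap of a later market multiplies its prices by continuous outputs of earlier markets. For linear objectives over a polytope, sufficiently separated weights recover the lexicographic optimum (Sherali and Soyster, 1983). Linear complementarity can also be encoded with additional binary variables (Fortuny-Amat and McCarl, 1981). Neither device is exact for curved cones. Recent single-level reformulations of gas market models remain nonconvex (Dey et al., 2026). Stability is a separate obstacle. Even for one strictly complementary conic program, the usual error bound loses a square root (Sturm, 2000; Ding and Udell, 2020). Applying that bound market by market gives only $\varepsilon^{1/2^n}$.

Our construction draws on several established ideas. Multiplying constraints and linearizing the products goes back to Sherali and Adams (1990), Lovász and Schrijver (1991), and Stubbs and Mehrotra (1999). We use small localizing matrices (Lasserre, 2001), with second-order cones in place of a semidefinite constraint (Kim and Kojima, 2001). Baes et al. (2008) represent continuous maps by lifted convex programs, without a polynomial size bound. Tarasov and Vyalyi (2008) simulate arithmetic circuits by semidefinite programs, and Raghunathan et al. (2018) pass second moments through the layers of a neural network. To our knowledge, no earlier formulation of a chain of conic markets is exact with an error exponent independent of the length of the chain.

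We make three contributions.

1. *An exact single-level formulation.* The conic MIMLSF problem with unique transmitted values is equivalent to a polynomial-size mixed-integer second-order cone program with no new integer variables (Theorem 2.1).
2. *Error exponents independent of the number of markets.* This is the main result. The error is $O(\sqrt\varepsilon)$ for regular markets, with arbitrary degeneracy in their linear constraints (Theorem 3.2). It is $O(\varepsilon)$ for nondegenerate markets (Theorem 3.3).
3. *A limit on all weighted sums.* No normalized weights guarantee accuracy better than order $\varepsilon^{1/(n+1)}$, even for nondegenerate markets (Theorem 5.1).

Section 2 gives the formulation and Section 3 the error bounds. Section 4 treats the couplings of gas and carbon aware unit commitment. Section 5 analyzes weighted sums, and Section 6 concludes. The longer proofs are in the appendices.

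## 2. Exact Single-Level Reformulation of the MIMLSF Problem

This section states the model and its reformulation. We write $[n]=\{1,\dots,n\}$.

The leader chooses $z\in\{0,1\}^m$. Market $i\in[n]$ reads an input vector $\theta_i$, whose entries are entries of $z$ or outputs of earlier markets. It solves

$$
\min_{x_i}\ (c_i+D_i\theta_i)^Tx_i\quad\text{s.t.}\quad A_ix_i=b_i+B_i\theta_i,\quad x_i\in\mathcal K_i. \tag{1}
$$

Here $\mathcal K_i$ is a product of rays $\mathbb R_+$ and Lorentz cones $\{(a_0,\bar a):a_0\ge\|\bar a\|\}$. We drop the index $i$ when discussing one market. Let $\xi=(x,y,s,u,\pi)$ satisfy

$$
Ax=b+B\theta,\qquad A^Ty+s=c+D\theta,\qquad u=P\begin{pmatrix}x\\y\end{pmatrix},\qquad \pi=D^Tx-B^Ty. \tag{2}
$$

The entries of $u$ are the *outputs*, namely the quantities or prices read by later markets. The entry $\pi_k$ is the marginal value of the input $\theta_k$. Under (2), the duality gap is

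$$
\Gamma:=c^Tx-b^Ty+\theta^T\pi=x^Ts.
$$

The *clearing set* $F(\theta)$ consists of all $\xi$ satisfying (2), $x,s\in\mathcal K$ and $\Gamma=0$. It is convex for fixed $\theta$. The leader solves

$$
\textbf{MIMLSF:}\quad \min\ \varphi(z,\xi)\quad\text{s.t.}\quad z\in\{0,1\}^m,\quad (z,\xi_1,\dots,\xi_n)\in\mathcal X,\quad \xi_i\in F_i(\theta_i)\ \ \forall i\in[n]. \tag{3}
$$

The objective $\varphi$ is linear. The polyhedron $\mathcal X$ holds the leader's constraints on commitments, dispatches and prices. The sequential model of Xia et al. (2025) has $D_i=0$ and passes only quantities.

**Assumption 1.** A number $R\ge1$ is known that bounds the absolute value of every coordinate on $\mathcal X$.

Such bounds are also needed for the McCormick linearization in existing formulations. They are not imposed inside (1).

**Assumption 2.** For each binary $z$ allowed by $\mathcal X$ and each clearing of markets $1,\dots,i-1$, every output of market $i$ is constant on $F_i(\theta_i)$.

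Dispatches and prices that no later market reads may be nonunique, and the leader then chooses among them. Some assumption on ties is necessary. If one market is indifferent over $u\in[0,2]$ and the next returns $|u-1|$, the feasible set is nonconvex even for fixed $z$.

A *coordinate* of a market is an entry of $(\theta,\xi)$. A *block* $a$ is the part of $x$ or $s$ in one factor $\mathcal K_a$ of $\mathcal K$. For a ray we write $a=a_0$. The corresponding block of the other vector is its *partner* $a'$. On the clearing set,

$$
a\circ a':=(a^Ta',\ a_0\bar a'+a_0'\bar a)=0
$$

(Alizadeh and Goldfarb, 2003). For each Lorentz block, introduce a vector $e^a$ standing for $\bar a/a_0$. Let $\mathcal H$ consist of the following polynomials:

- the residuals of (2) and the gap $\Gamma$;
- the entries of $a\circ a'$ and of $\bar a-a_0e^a$;
- $\theta_k^2-\theta_k$ for each input $\theta_k$ that is a leader variable.

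Now replace each nonconstant monomial by a real variable, using the same variable wherever that monomial occurs. Write $\langle p\rangle$ for the resulting linearization of a polynomial $p$, with $\langle1\rangle=1$. Put

$$
M(\rho,f)=\begin{pmatrix}\langle\rho\rangle&\langle\rho f\rangle\\ \langle\rho f\rangle&\langle\rho f^2\rangle\end{pmatrix}.
$$

The condition $M(\rho,f)\succeq0$ is a three-dimensional second-order cone constraint. It says that $\langle\rho(f-\tau)^2\rangle\ge0$ for all $\tau\in\mathbb R$.

Let $\mathcal P$ consist of the pairs $(1,w)$ for all coordinates $w$, the pairs $(R\pm\pi_k,\theta_k)$, and the pairs $(a_0,e^a_l)$. Fix an integer $L\ge0$. For each market, with $w$ and $f$ ranging over its coordinates, impose

$$
\langle h\rangle=\langle wh\rangle=0,\qquad h\in\mathcal H, \tag{4a}
$$

$$
\langle\rho a\rangle\in\mathcal K_a,\qquad a\text{ a block},\quad \rho\in\{1\}\cup\{R\pm u_j\}_j\cup\{\tilde a_0:\tilde a\text{ a block}\}, \tag{4b}
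$$

$$
\langle a_0^2-\|\bar a\|^2\rangle\ge0,\quad \langle a_0(1-\|e^a\|^2)\rangle\ge0,\qquad a\text{ a Lorentz block}, \tag{4c}
$$

$$
M(R\pm w,f)\succeq0, \tag{4d}
$$

$$
M(\rho,g+\mu w)\succeq0,\qquad (\rho,g)\in\mathcal P,\quad \mu\in\{0,\pm1,\pm2^{-1},\dots,\pm2^{-L}\}, \tag{4e}
$$

$$
|\langle p\rangle|\le R^{\deg p},\qquad p\text{ a monomial occurring above}. \tag{4f}
$$

The exact single-level problem is

$$
\textbf{ESLP:}\quad\min\ \varphi(\langle z\rangle,\langle\xi\rangle)\quad\text{s.t.}\quad \langle z\rangle\in\{0,1\}^m,\quad(\langle z\rangle,\langle\xi\rangle)\in\mathcal X,\quad\text{(4) for all }i\in[n]. \tag{5}
$$

If market $i$ has $N_i$ coordinates, then $\mathcal H$ and $\mathcal P$ have $O(N_i)$ members. The polynomials in $\mathcal H$ contain $O(N_i)$ quadratic monomials. Hence (4) contributes $O(\sum_iN_i^2)$ variables and $O((L+1)\sum_iN_i^2)$ scalar rows. Its coefficients are bounded in terms of the market data and $R$, independently of $n$ and $L$.

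**Theorem 2.1.** *Under Assumptions 1 and 2, for every $L\ge0$, the feasible set of (3) is the projection of the feasible set of (5) onto $(\langle z\rangle,\langle\xi\rangle)$. Without Assumption 2, the same holds after adding the nonconvex constraint $\langle u_j^2\rangle\le\langle u_j\rangle^2$ for each output that violates it.*

*Proof.* See Appendix A. ∎

One may read $\langle\cdot\rangle$ as an expectation. A binary decision has variance zero, and products with an input of variance zero are linearized exactly. The market therefore clears exactly, and its unique outputs inherit variance zero.

Unlike $\gamma$, the parameter $L$ has no effect on correctness. Increasing it only adds valid inequalities.

## 3. Error Bounds with Exponents Independent of the Number of Markets

This section studies (5) under solver tolerances. Assumptions 1 and 2 are in force. Apart from integrality, every constraint requires an affine expression to lie in a closed convex cone. A point is *$\varepsilon$-feasible at* $\hat z\in\{0,1\}^m$ if each such expression is within distance $\varepsilon$ of its cone and $\|\langle z\rangle-\hat z\|_\infty\le\varepsilon$.

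Let $\hat z$ be a feasible decision in (3). By Assumption 2, it determines the true inputs $\hat\theta_i$ and clearing sets $\hat F_i=F_i(\hat\theta_i)$. Market $i$ is *regular* at $\hat z$ if each pair of partner Lorentz blocks satisfies one of the following conditions:

- one member is interior to its cone at some point of $\hat F_i$;
- both members are nonzero and constant on $\hat F_i$.

A regular market is *nondegenerate* if two further conditions hold:

- in each pair of partner rays, one member is positive somewhere on $\hat F_i$;
- $\pi_k$ is constant on $\hat F_i$ whenever $\theta_k$ is the output of an earlier market.

A market with a unique, strictly complementary primal–dual solution is nondegenerate. The definition also allows the nonunique capacity multipliers of a decommitted unit. Table 1 lists the three cases considered below.

**Table 1.** Guarantees for ESLP.

| Case | Requirement on the markets | Guarantee |
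|---|---|---|
| I | None beyond Assumptions 1 and 2 | Optimal commitment for small $\varepsilon$ |
| II | Regular | Error $O(\sqrt\varepsilon)$ |
| III | Nondegenerate | Error $O(\varepsilon)$ |

### 3.1. Identification of the Commitment for Case I

**Theorem 3.1.** *Let (3) be feasible, with optimal value $\varphi^*$. For all sufficiently small $\varepsilon$, if a point is $\varepsilon$-feasible at $\hat z$ and has objective value at most $\varphi^*+\varepsilon$, then $\hat z$ is an optimal decision in (3).*

*Proof.* Otherwise there is a sequence of counterexamples with $\varepsilon\to0$ and a common $\hat z$. By (4f), a subsequence converges. Its limit is feasible in (5), has decision $\hat z$ and has value at most $\varphi^*$. Theorem 2.1 then shows that $\hat z$ is optimal, a contradiction. ∎

### 3.2. Square-Root Error Bound for Case II

**Theorem 3.2.** *Suppose that every market is regular at $\hat z$. There are constants $L_0$ and $C$ such that, for all $L\ge L_0$ and $\varepsilon\in[0,1]$, every point that is $\varepsilon$-feasible at $\hat z$ satisfies*

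$$
\operatorname{dist}(\langle\xi_i\rangle,\hat F_i)\le C\sqrt\varepsilon\qquad\forall i\in[n].
$$

*The threshold $L_0$ is the maximum of $n$ numbers, each depending only on $R$, one market and its true input.*

*Proof.* See Appendix B. ∎

The proof shows that each market increases the linearized mean-square error by at most a constant factor. The square root is taken only once, at the end. The constant $C$ involves the product of these factors and may grow geometrically with $n$, as can the sensitivity of the chain itself. The threshold $L_0$ need not be known: the choice $L=\lceil\log_2(1/\varepsilon)\rceil$ works for all sufficiently small $\varepsilon>0$.

Every linear market is regular, since it has no Lorentz blocks. Every convex quadratic market is regular as well. To see this, represent a cost $\|Sx\|^2$ by a Lorentz block $a=(a_0,a_1,2Sx)$ with $a_0-a_1=2$ and cost $(a_0+a_1)/2$. Strict convexity makes $Sx$, and hence $a\ne0$, constant over the optimal set. The dual equations give $a_0'+a_1'=1$. Complementarity then gives $a'=(a_0,-\bar a)/2$, which is also nonzero and constant.

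Some regularity is needed for general cones. The conic-representable market $\min_q(q^4/4-\theta q)$ returns $\theta^{1/3}$. A chain of these markets turns a perturbation $\varepsilon$ of a zero input into $\varepsilon^{1/3^n}$.

The exponent in Theorem 3.2 is sharp for (5). Let market 1 have zero cost, the constraint $x=1$ and the output $u=x$. Let market 2 minimize $x^++x^-$ subject to $x^+-x^-=u-1$ and $x^\pm\ge0$. Take the two points with $u=x=1\pm\sqrt\varepsilon$, zero duals in market 1, and market 2 cleared exactly. For $R\ge2$, averaging their monomials gives an $\varepsilon$-feasible point. It has $\langle x^+\rangle=\sqrt\varepsilon/2$, while the true value is zero.

### 3.3. Linear Error Bound for Case III

**Theorem 3.3.** *If every market is nondegenerate at $\hat z$, then Theorem 3.2 holds with the stronger conclusion*

$$
\operatorname{dist}(\langle\xi_i\rangle,\hat F_i)\le C\varepsilon\qquad\forall i\in[n].
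$$

*Proof.* See Appendix C. ∎

Thus a chain of any length has a better error exponent in (5) than a single curved market has in its usual primal–dual formulation. The theorem also applies to the continuous relaxation of (5), with $\varepsilon=\|\langle z\rangle-\hat z\|_\infty$. Nearly integral commitments therefore give nearly correct dispatches and prices, at a linear rate.

## 4. Relationship to Unit Commitment with Gas and Carbon Awareness

The four-level model of Xia et al. (2025) has two nonlinear couplings between continuous variables. Gas demand is a quadratic function of power output. The bid-validity constraint multiplies power output by a zonal gas price. Both couplings fit (3) through auxiliary markets.

For an affine function $t$ of earlier outputs, consider

$$
\min\ (a_0+a_1)/2\quad\text{s.t.}\quad a_0-a_1=2,\quad a_2=2t,\quad a_0\ge\|(a_1,a_2)\|. \tag{6}
$$

Its unique solution is $a=(t^2+1,t^2-1,2t)$, so it can output $(a_0+a_1)/2=t^2$. The partner block is $(a_0,-\bar a)/2$, and this determines the multipliers. Hence (6) is always nondegenerate. Products follow from $4t_1t_2=(t_1+t_2)^2-(t_1-t_2)^2$.

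Consequently, any polynomial coupling of unique quantities and prices can be included exactly, using two markets of the form (6) per multiplication. These extra levels do not change the exponents in Section 3.

Ties in a linear dispatch with fixed bids can be resolved by a least-norm rule. The dispatch market outputs its optimal cost. An auxiliary market then minimizes $\|x\|^2$ over dispatches of that cost. This market is quadratic, hence regular, and its dispatch is unique.

## 5. Accuracy Attainable with Scaling Factors

We now compare (5) with weighted sums. For weights $\gamma_1,\dots,\gamma_n>0$, the *weighted system* consists of primal feasibility, dual feasibility and the strong-duality inequality of the merged program. That program minimizes the weighted sum of the market costs over all market constraints. We normalize by $\gamma_1\le1$, which the weights of Xia et al. (2025) satisfy.

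For $n\ge2$, put $q_0=0$ and let market $i$ be

$$
\min\ q_i^2+r_i\quad\text{s.t.}\quad -1\le q_i\le1,\quad r_i=2+q_{i-1},\quad r_i\ge0. \tag{7}
$$

Sequential clearing gives $q_i=0$. All linear inequalities are slack and each coupling price equals one. These markets are therefore nondegenerate, and Theorem 3.3 applies.

**Theorem 5.1.** *For the chain (7) and any such weights:*

1. *Every solution of the weighted system has $q_1<0$.*
2. *For every $\varepsilon\in(0,1]$, some point violates only the strong-duality inequality, by at most $\varepsilon$, and has $\max_i|q_i|\ge\varepsilon^{1/(n+1)}/2$.*

*Proof.* The merged objective is $\sum_i\gamma_i(q_i^2+2+q_{i-1})$. Its minimizer has $q_n=0$ and

$$
q_i=-\min\{1,\gamma_{i+1}/(2\gamma_i)\}\qquad(i<n).
$$

This proves the first claim.

Slater's condition provides an optimal dual solution. Keep it, and change $q_n$ to $\min\{1,\sqrt{\varepsilon/\gamma_n}\}$, updating its slack and cone variables. The duality gap is then at most $\varepsilon$. Let $\sigma=\max_i|q_i|$. If $\sigma=1$, the second claim holds. Otherwise $\gamma_{i+1}\le2\sigma\gamma_i$ for $i<n$, and

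$$
\varepsilon\le\gamma_n\sigma^2\le(2\sigma)^{n-1}\sigma^2\le(2\sigma)^{n+1}.\qquad∎
$$

Suppose that the leader minimizes $-z$ subject to $q_1\ge z-1$. The true optimum is $z=1$, but every weighted system forces $z=0$. The convergence asserted in Theorem 2.1 of Xia et al. (2025) therefore does not extend to conic followers without further assumptions.

For $n=3$ and $\varepsilon=10^{-9}$, the second claim gives an error of at least $2.8\times10^{-3}$. The example is not a model of their data, but it exhibits the same conflict between approximation error and tolerance error that they observed.

## 6. Conclusion

Sequential conic markets with unique transmitted values can be embedded exactly in one polynomial-size mixed-integer second-order cone program. For regular markets, adding levels does not reduce the error exponent. It stays at $1/2$, or at $1$ under nondegeneracy, whereas weighted sums cannot guarantee more than $1/(n+1)$.

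These results are theoretical. The leader's problem remains NP-hard, the error constants depend on the instance, and the formulation is quadratic in the size of each market. Its running time on large networks has not been tested. Generating (4d) and (4e) only when they are violated is a natural starting point for such a study.

## Appendix A. Proof of Theorem 2.1

Given a feasible point of (3), put $e^a=\bar a/a_0$, or $e^a=0$ if $a_0=0$. Assign each monomial its value at this point. All polynomials in $\mathcal H$ vanish, every multiplier $\rho$ is nonnegative, and $\|e^a\|\le1$. Hence (4) holds.

Conversely, take a feasible point of (5). Call an input or output $t$ *sharp* if $\langle t^2\rangle=\langle t\rangle^2$. Leader inputs are sharp by integrality and (4a). By induction over the markets, it suffices to show that a market with sharp inputs clears and has sharp outputs.

*Products with sharp inputs are exact.* Let $t$ be such an input and let $w$ be a coordinate. By (4d), the functions

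$$
p_\pm(\tau)=\langle(R\pm w)(t-\tau)^2\rangle
$$

are nonnegative. Their sum vanishes at $\tau=\langle t\rangle$, so this point minimizes $p_+$. Differentiating gives $\langle(R+w)(t-\langle t\rangle)\rangle=0$, that is,

$$
\langle wt\rangle=\langle w\rangle\langle t\rangle. \tag{A.1}
$$

*The market clears.* By (4a) and (4b), $\langle\xi\rangle$ satisfies (2) with input $\langle\theta\rangle$, and its blocks lie in their cones. By (A.1), its gap equals $\langle\Gamma\rangle=0$. Thus $\langle\xi\rangle\in F(\langle\theta\rangle)$.

*The outputs are sharp.* For an output $u_j$, define

$$
\xi^\pm=\frac{\langle(2R\pm u_j)\xi\rangle}{2R\pm\langle u_j\rangle}.
$$

The denominators are positive. By (4a) and (A.1), both points satisfy (2) with input $\langle\theta\rangle$. By (4b), their blocks lie in their cones, so their gaps are nonnegative.

The point $\langle\xi\rangle$ is a convex combination of $\xi^+$ and $\xi^-$ with positive coefficients. The gap is linear for fixed input, so both gaps vanish. Hence $\xi^\pm\in F(\langle\theta\rangle)$.

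If $u_j$ satisfies Assumption 2, its value at $\xi^+$ equals $\langle u_j\rangle$. This equation reduces to $\langle u_j^2\rangle=\langle u_j\rangle^2$. If it does not, the added constraint gives one inequality and (4d) gives the other. ∎

## Appendix B. Proof of Theorem 3.2

Fix a regular market with true input $\hat\theta$ and clearing set $F$. Choose $\hat\xi$ in the relative interior of $F$. For each coordinate $w$, write $\Delta w=w-\hat w$ and $\Delta w^2=(\Delta w)^2$. Let $\mathcal W$ consist of the inputs and of the entries of $\xi$ that are constant on $F$. In the two lemmas, all constants depend only on this market, $R$, $\hat\theta$ and the chosen $\hat\xi$.

A block that is interior somewhere on $F$ is interior at $\hat\xi$. A block that vanishes at $\hat\xi$ vanishes on $F$, because its cone is pointed. Regularity therefore leaves four types of block:

- *interior*: $\hat a\in\operatorname{int}\mathcal K_a$;
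- *pinned*: its partner is interior, so $\hat a=0$;
- *curved*: $\hat a=\alpha(1,\hat e^a)$ and $\hat a'=\beta(1,-\hat e^a)$, with $\alpha,\beta>0$ and $\|\hat e^a\|=1$;
- *idle*: it is a ray with $\hat a=\hat a'=0$.

All coordinates of pinned, curved and idle blocks belong to $\mathcal W$.

Define

$$
G=\hat s^Tx+\hat x^Ts=\sum_{\text{blocks }a}(\hat a')^Ta.
$$

Equations (2) imply $\Delta x^T\Delta s=\Delta\theta^T\Delta\pi$. Also $\Delta x^T\Delta s=x^Ts-G$. The polynomial $G-\Gamma+\Delta\theta^T\Delta\pi$ is affine, and it vanishes wherever (2) holds. Hence

$$
G=\Gamma-\Delta\theta^T\Delta\pi+\text{a linear combination of the residuals of (2)}. \tag{B.1}
$$

**Lemma B.1.** *There are $L_0$ and $\kappa$ with the following property. Suppose that $L\ge L_0$, that this market's constraints (4) hold within $\varepsilon$, and that $\eta\ge\varepsilon$ satisfies $\langle\Delta\theta_k^2\rangle\le\eta$ for all $k$. Then*

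$$
E:=\sum_{w\in\mathcal W}|\langle\Delta w^2\rangle|\le\kappa\eta.
$$

*Proof.* Call a polynomial $p$ *negligible* if, for every $\delta>0$, there are $L_\delta$ and $C_\delta$ such that

$$
|\langle p\rangle|\le\delta E+C_\delta\eta
$$

whenever $L\ge L_\delta$ and the remaining hypotheses hold. Call an affine polynomial $\ell$ *small* if $\ell\,\Delta w$ is negligible for every $w\in\mathcal W$. Both classes are vector spaces. By (4a), the residuals of (2) are small. We use two rules.

**Rule 1.** *If $\sum_jp_j$ is negligible and each $\langle p_j\rangle\ge-O(\varepsilon)$, then every $p_j$ is negligible.*

This follows by bounding each term above by the sum plus $O(\varepsilon)$.

**Rule 2.** *Let $(\rho,g)\in\mathcal P$ and $\Delta g=g-\hat g$ for a fixed number $\hat g$. If $\rho\Delta g^2$ is negligible, then so is $\rho\Delta g\Delta w$ for every $w\in\mathcal W$.*

Indeed, if $M(\rho,f)\succeq0$ holds within $\varepsilon$, then $\langle\rho(f-\tau)^2\rangle\ge-(1+\tau^2)\varepsilon$. Thus (4d) gives

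$$
\langle\Delta w^2\rangle\ge-O(\varepsilon),\qquad \langle\rho\Delta w^2\rangle\le2R\langle\Delta w^2\rangle+O(\varepsilon).
$$

The second bound holds because $2R-\rho$ is a nonnegative combination of multipliers in (4d). Applying (4e) with $\pm\mu$, where $\mu=2^{-j}$ and $j\le L$, now gives

$$
|\langle\rho\Delta g\Delta w\rangle|\le\frac{\langle\rho\Delta g^2\rangle+O(\varepsilon)}{2\mu}+R\mu\langle\Delta w^2\rangle. \tag{B.2}
$$

Given $\delta$, choose $\mu$ with $R\mu\le\delta/2$. Then use the negligibility of $\rho\Delta g^2$ with parameter $\mu\delta$. This proves Rule 2. In particular, if $g$ is a coordinate and $\Delta g^2$ is negligible, then $\Delta g$ is small.

*Step 1: inputs and pinned blocks.* Each $\Delta\theta_k^2$ is negligible by hypothesis, so $\Delta\theta_k$ is small. By (4d) and Rule 1, $(R\pm\pi_k)\Delta\theta_k^2$ is negligible. Since $\Delta\pi_k$ is a linear combination of $R+\pi_k$ and $R-\pi_k$, Rule 2 shows that $\Delta\pi_k\Delta\theta_k\Delta w$ is negligible for $w\in\mathcal W$. It follows from (B.1) and (4a) that $G$ is small.

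Let $a$ be pinned. Since $a_0=\Delta a_0$ and $a_0\in\mathcal W$, the polynomial $a_0G$ is negligible. By (4b) and self-duality of the cones, the contribution of each block to $\langle a_0G\rangle$ is at least $-O(\varepsilon)$. Rule 1 makes $a_0(\hat a')^Ta$ negligible.

As $\hat a'$ is interior, $\hat a'-\sigma(1,0)\in\mathcal K_a$ for some $\sigma>0$. Splitting $\hat a'$ accordingly and applying Rule 1 makes $a_0^2$ negligible. For a Lorentz block, write

$$
a_0^2=(a_0^2-\|\bar a\|^2)+\sum_l\bar a_l^2.
$$

By (4c) and Rule 1, every $\bar a_l^2$ is negligible. Thus all pinned coordinates are small.

Let $S_1$ be the space of increments $(\Delta\theta,\Delta\xi)$ that satisfy the homogeneous version of (2), have $\Delta\theta=0$, and vanish on pinned blocks. Every linear form vanishing on $S_1$ is a combination of these defining forms. It is therefore small.

*Step 2: curved blocks.* Let $Q=\sum\Delta a^T\Delta a'$, with one term for each curved or idle pair. On $S_1$,

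$$
\Delta x^T\Delta s=-\Delta x^TA^T\Delta y=0.
$$

Pairs with a pinned member contribute zero to this sum. Hence $Q$ vanishes on $S_1$.

The form $Q$ involves only coordinates in $\mathcal W$, and it vanishes on the projection of $S_1$ onto those coordinates. In a basis adapted to this projection, every term of $Q$ contains a linear factor vanishing on it. Therefore

$$
Q=\sum_{w\in\mathcal W}\ell_w\,\Delta w
$$

for linear forms $\ell_w$ vanishing on $S_1$. By Step 1, $Q$ is negligible.

For each pair,

$$
\Delta a^T\Delta a'=a^Ta'-(\hat a')^Ta-\hat a^Ta',
$$

and $\langle a^Ta'\rangle=O(\varepsilon)$ by (4a). The last two terms vanish for idle pairs. Thus $\sum_{a\text{ curved}}(\hat a')^Ta$ is negligible. By (4b) and Rule 1, so is each term.

Fix a curved block and abbreviate $e=e^a$, $\hat e=\hat e^a$. We have shown that $a_0-\hat e^T\bar a$ is negligible. Since $\|\hat e\|=1$,

$$
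2(a_0-\hat e^T\bar a)+2\hat e^T(\bar a-a_0e)=\sum_la_0(e_l-\hat e_l)^2+a_0(1-\|e\|^2).
$$

The left side is negligible by (4a). By (4c), (4e) with $\mu=0$, and Rule 1, each $a_0(e_l-\hat e_l)^2$ is negligible. Rule 2 then makes $a_0(e_l-\hat e_l)\Delta w$ negligible for $w\in\mathcal W$. Using (4a) to replace $a_0e_l$ by $\bar a_l$, we conclude that

$$
\bar a_l-\hat e_la_0=\Delta\bar a_l-\hat e_l\Delta a_0
$$

is small.

Let $S_2\subseteq S_1$ be the subspace on which these forms vanish for all curved blocks. Every linear form vanishing on $S_2$ is small.

*Step 3: idle blocks.* Identify elements of $S_2$ with increments of $\xi$. Suppose that $d\in S_2$ has nonnegative idle coordinates. For small $\tau>0$, the point $\hat\xi+\tau d$ satisfies (2) and the cone constraints. Indeed, its pinned blocks are zero and its curved blocks are positive multiples of those of $\hat\xi$. It also has $G=0$. By (B.1),

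$$
\hat\xi+\tau d\in F. \tag{B.3}
$$

Idle coordinates vanish on $F$, so those of $d$ must be zero.

Stiemke's alternative states that a subspace meeting the nonnegative orthant only at zero is orthogonal to a strictly positive vector. Apply it to the projection of $S_2$ onto the idle coordinates $w_j$. It gives a form $\ell=\sum_j\lambda_jw_j$, with all $\lambda_j>0$, that vanishes on $S_2$. This form is small, so $w_j\ell$ is negligible.

By (4b), $\langle w_jw_{j'}\rangle\ge-\varepsilon$ for all $j,j'$. Rule 1 makes $w_j^2$ negligible. Hence all idle coordinates are small.

*Step 4: conclusion.* Let $S_3\subseteq S_2$ be the subspace on which the idle coordinates vanish. Every linear form vanishing on $S_3$ is small. By (B.3), this includes $\Delta w$ for every $w\in\mathcal W$. Therefore each $\Delta w^2$ with $w\in\mathcal W$ is negligible.

Take $\delta=1/(2|\mathcal W|)$ and sum over $\mathcal W$. For sufficiently large $L$, this gives $E\le E/2+O(\eta)$. ∎

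**Lemma B.2.** *Suppose that (4) holds within $\varepsilon\le1$. If $\zeta\ge\varepsilon$ and $|\langle\Delta w\rangle|\le\zeta$ for all $w\in\mathcal W$, then $\operatorname{dist}(\langle\xi\rangle,F)=O(\zeta)$.*

*Proof.* Consider the affine space defined by (2) with input $\hat\theta$ and by $w=\hat w$ for $w\in\mathcal W$. The point $\langle\xi\rangle$ violates these equations by $O(\zeta)$. It is therefore within $O(\zeta)$ of a point $\xi'$ in that space.

The pinned, curved and idle blocks of $\xi'$ equal those of $\hat\xi$. Its remaining blocks are within $O(\zeta)$ of their cones and are interior at $\hat\xi$. Hence, for some $0\le\lambda=O(\zeta)$, all blocks of $(\xi'+\lambda\hat\xi)/(1+\lambda)$ lie in their cones.

This point satisfies (2) and complementarity, so it belongs to $F$. It is within $O(\zeta)$ of $\langle\xi\rangle$, because $\langle\xi\rangle$ is bounded by (4f). ∎

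*Proof of Theorem 3.2.* Take $L_0$ to be the largest of the $n$ thresholds in Lemma B.1. For a leader input,

$$
\Delta\theta_k^2=(\theta_k^2-\theta_k)+(1-2\hat\theta_k)\Delta\theta_k, \tag{B.4}
$$

so $\langle\Delta\theta_k^2\rangle\le2\varepsilon$. By Assumption 2, the outputs of each market belong to its set $\mathcal W$. Induction using Lemma B.1 gives $\langle\Delta w^2\rangle=O(\varepsilon)$ for every market and every $w\in\mathcal W$.

Apply (4d) at the bounded number $\tau=\langle w\rangle$. Then

$$
\langle\Delta w\rangle^2=\langle\Delta w^2\rangle-\langle(w-\tau)^2\rangle\le O(\varepsilon).
$$

Lemma B.2 with $\zeta=O(\sqrt\varepsilon)$ completes the proof. ∎

## Appendix C. Proof of Theorem 3.3

We retain the notation of Appendix B and prove, by induction over the markets, that $\langle\Delta w\rangle=O(\varepsilon)$ for all $w\in\mathcal W$. This holds for the inputs by the induction hypothesis and the definition of $\varepsilon$-feasibility.

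Appendix B gives $\langle\Delta w^2\rangle=O(\varepsilon)$ on $\mathcal W$. By (B.2) with $\rho=\mu=1$,

$$
\langle\Delta w\,\Delta w'\rangle=O(\varepsilon)\qquad(w,w'\in\mathcal W). \tag{C.1}
$$

*Pinned blocks.* If $\theta_k$ is an earlier output, nondegeneracy gives $\pi_k\in\mathcal W$. Hence $\langle\Delta\theta_k\Delta\pi_k\rangle=O(\varepsilon)$.

If $\theta_k$ is a leader variable, (B.4) and (4a) give

$$
\langle\Delta\theta_k\Delta\pi_k\rangle=\pm\langle\Delta\pi_k\Delta\theta_k^2\rangle+O(\varepsilon).
$$

This is also $O(\varepsilon)$, since (4d) gives $|\langle\pi_k\Delta\theta_k^2\rangle|\le R\langle\Delta\theta_k^2\rangle+O(\varepsilon)$.

By (B.1), $\langle G\rangle=O(\varepsilon)$. Each block contributes at least $-O(\varepsilon)$, so each contribution is $O(\varepsilon)$. For a pinned block $a$, the vector $\hat a'$ is interior and $\langle a\rangle$ is within $\varepsilon$ of its cone. Therefore $\langle a\rangle=O(\varepsilon)$.

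*Curved blocks.* By (4a) and (C.1),

$$
\hat a\circ\langle\Delta a'\rangle+\hat a'\circ\langle\Delta a\rangle=\langle a\circ a'\rangle-\langle\Delta a\circ\Delta a'\rangle=O(\varepsilon).
$$

Thus $(\langle\Delta\theta\rangle,\langle\Delta\xi\rangle)$ satisfies, within $O(\varepsilon)$, the linear system

$$
d\in S_1,\qquad \hat a\circ d_{a'}+\hat a'\circ d_a=0\quad\text{for every curved pair}. \tag{C.2}
$$

*Solutions of (C.2).* We adapt the standard argument for the linearized complementarity system (Alizadeh and Goldfarb, 2003). For a curved pair, write $\hat a=\alpha(1,\hat e)$, $\hat a'=\beta(1,-\hat e)$, $d_a=(p_0,\bar p)$ and $d_{a'}=(q_0,\bar q)$. Put $\nu=\bar p-p_0\hat e$ and $\nu'=\bar q+q_0\hat e$. The equation in (C.2) becomes

$$
\alpha\hat e^T\nu'-\beta\hat e^T\nu=0,\qquad \alpha\nu'+\beta\nu=0.
$$

It follows that $\hat e^T\nu=\hat e^T\nu'=0$, and hence

$$
d_a^Td_{a'}=\nu^T\nu'=-(\beta/\alpha)\|\nu\|^2.
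$$

Nondegeneracy excludes idle blocks, so these terms sum to $Q(d)$. This is zero on $S_1$. Therefore $\nu=\nu'=0$ for every curved pair, and $d\in S_2=S_3$.

For $w\in\mathcal W$, the form $\Delta w$ vanishes on $S_3$. It is consequently a linear combination of the equations in (C.2), which gives $\langle\Delta w\rangle=O(\varepsilon)$. This closes the induction. Lemma B.2 with $\zeta=O(\varepsilon)$ proves the theorem. ∎
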